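# Douglas–Rachford and Other Dual-Linear Splittings with Constant Coefficients Require a Quadratic Kernel in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for $0\in Ax+Bx$ are usually carried from Hilbert to Banach spaces by applying the duality mapping, or the gradient of a kernel $h$, to the iterates and forming all linear combinations in the dual space. We prove that this fails for constant-coefficient methods that use the resolvents of both operators. Let $E$ be reflexive with $\dim E\ge3$, and let $h$ be finite, Fréchet differentiable, strictly convex, supercoercive and not quadratic. Take any such method with finite memory that converges on the real line, with all its resolvent calls agreeing on one primal–dual solution. We construct strongly monotone $A$ and $B$ for which, from an open set of starting points, the method stays away from the unique solution. Halpern anchoring and safeguarded inertia do not prevent this. In contrast, vanishing step sizes give strong convergence in 2-uniformly convex, uniformly smooth spaces when $A+B$ is maximal monotone and has a zero.

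2020 *Mathematics Subject Classification.* 47H05, 47J25, 46C15.

*Key words and phrases.* monotone inclusion; Douglas–Rachford splitting; Bregman resolvent; Banach spaces; Halpern iteration.

## 1. Introduction

Throughout, $E$ is a real reflexive Banach space, $E^*$ is its dual and $J$ is the normalized duality mapping. For maximal monotone $A,B:E\to2^{E^*}$ we consider the problem

$$\text{find } x\in E \text{ with } 0\in Ax+Bx. \tag{1.1}$$

If $w\in Bx$ and $-w\in Ax$, we call $w$ a *multiplier* of (1.1). The normal cone operator of a closed convex set $C$ is written $N_C$.

In Hilbert spaces, the Douglas–Rachford method of Lions and Mercier solves (1.1) with no further hypothesis. The convergence of $x_n$ below is due to Svaiter.

**Theorem 1.1** ([1, 2]). *Let $E$ be a Hilbert space, let $\lambda>0$, and suppose that (1.1) has a solution. Put*

$$x_n=(I+\lambda B)^{-1}s_n,\qquad y_n=(I+\lambda A)^{-1}(2x_n-s_n),\qquad s_{n+1}=s_n+y_n-x_n .$$

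*Then $s_n$ converges weakly, and $x_n$ converges weakly to a solution.*

Methods that evaluate $A$ directly have been extended to 2-uniformly convex, uniformly smooth spaces by Shehu [3], Kimura and Nakajo [4] and Adamu et al. [5]. See Bùi and Combettes [6] for general kernels. Ezugorie, Ugwunnadi, Ofoedu and Aphane [7] added a second operator $F$ and a constraint set $C$. Their algorithm can be written as

$$\begin{cases}
Ju_n=Jx_n+\alpha_n(Jx_n-Jx_{n-1}),\\
v_n=(J+\lambda_nB)^{-1}(Ju_n-\lambda_nAu_n),\\
Jw_n=Jv_n-\lambda_n(Av_n-Au_n),\\
y_n=(J+N_C)^{-1}(Jw_n-\beta_nFw_n),\\
Jx_{n+1}=\theta_nJx_0+(1-\theta_n)Jy_n .
\end{cases} \tag{1.2}$$

Apart from the operator calls, every line of (1.2) is linear in $E^*$. Two resolvents occur, but the analysis uses a point that solves the two subproblems separately, and $A$ has to be Lipschitz continuous. This raises the following question.

*Can an iteration of this kind, linear in $E^*$ and with fixed step sizes, couple two resolvents and so solve (1.1) in general?*

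The first candidate is the Bregman Douglas–Rachford method

$$\begin{cases}
x_n=(\nabla h+\lambda B)^{-1}s_n,\\
y_n=(\nabla h+\lambda A)^{-1}(2\nabla h(x_n)-s_n),\\
s_{n+1}=s_n+\nabla h(y_n)-\nabla h(x_n),
\end{cases} \tag{1.3}$$

in which $h=\frac12\|\cdot\|^2$ gives $\nabla h=J$. It was proposed by Ma, Xiao and Zhao [8], whose convergence results need additional assumptions. Other Banach space methods with two resolvents leave the dual-linear form. Combettes and Nguyen [9] use Bregman projections in $E\times E^*$, and Hohage and Homann [10] form linear combinations in both the space and its dual. In Hilbert spaces, Ryu [11] and Malitsky and Tam [12] determined how much memory a linear resolvent splitting needs.

We show that in non-Hilbert geometry no finite amount of memory suffices. Theorem 3.1 applies in dimension at least three, to every non-quadratic kernel in the sense of Section 2. It covers every constant-coefficient scheme that is *consistent*, meaning that it converges on the real line and its calls agree on one primal–dual solution. The agreement is automatic for a correct scheme that calls each resolvent once.

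It follows that, among uniformly convex and uniformly smooth spaces of dimension at least three, (1.3) with $\nabla h=J$ always converges only in Hilbert spaces. Section 4 gives the corresponding result for metric resolvents and shows that vanishing step sizes avoid the obstruction.

## 2. Preliminaries

A *kernel* on $E$ is a Fréchet differentiable, strictly convex function $h:E\to\mathbb R$ with $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is *quadratic* if it is the sum of a quadratic form and an affine function. If $E$ is uniformly convex and uniformly smooth, then $\frac12\|\cdot\|^2$ is a kernel, and it is quadratic exactly when $E$ is a Hilbert space.

We use three standard facts.

- The gradient of a kernel is norm continuous.
- If $C$ is maximal monotone and $\lambda>0$, then $\nabla h+\lambda C$ is maximal monotone [13], coercive and strictly monotone. Its inverse is therefore single-valued and defined on all of $E^*$.
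- In finite dimension, the conjugate $h^*$ of a kernel is a kernel, and $\nabla h$ is a homeomorphism with inverse $\nabla h^*$ [14, §26].

The next lemma is needed only in Section 4. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$.

**Lemma 2.1** (see [7, 15]). *Let $E$ be 2-uniformly convex and uniformly smooth.*

(a) *$J^{-1}$ is Lipschitz, and $\phi(x,y)\ge\mu\|x-y\|^2$ for some $\mu>0$.*

(b) *$\phi(q,v)=\phi(q,x)-\phi(v,x)-2\langle v-q,Jx-Jv\rangle$.*

(c) *The function $\xi\mapsto\phi(q,J^{-1}\xi)$ is convex, with gradient $2(J^{-1}\xi-q)$.*

(d) *For a nonempty closed convex set $S$, the minimizer $p=\Pi_Sx_0$ of $\phi(\cdot,x_0)$ on $S$ satisfies $\langle x-p,Jx_0-Jp\rangle\le0$ for all $x\in S$.*

Our class of methods follows Ryu [11], except that a resolvent may be called several times.

**Definition 2.2.** A *scheme* consists of:

- a partition of $\{1,\dots,K\}$ into nonempty sets $I_A$ and $I_B$;
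- step sizes $\lambda_k>0$;
- a real $m\times m$ matrix $M$, rows $c_k\in\mathbb R^m$, columns $g_k\in\mathbb R^m$ and real numbers $d_{kj}$.

Put $(C_k,\iota_k)=(A,-1)$ for $k\in I_A$ and $(C_k,\iota_k)=(B,1)$ for $k\in I_B$. For a state $s\in(E^*)^m$, compute successively

$$\zeta_k=c_ks+\sum_{j<k}d_{kj}\nabla h(x_j),\qquad x_k=(\nabla h+\lambda_kC_k)^{-1}\zeta_k, \tag{2.1}$$

and set

$$Ts=Ms+\sum_{k=1}^Kg_k\nabla h(x_k). \tag{2.2}$$

The $k$-th call returns the point $x_k$ and the value $v_k=(\zeta_k-\nabla h(x_k))/\lambda_k\in C_kx_k$.

Allowing the $v_k$ in the linear combinations would give nothing new. Constant relaxation and constant multi-step inertia are included by enlarging the state.

**Definition 2.3.** A scheme is *consistent* if the following hold for $E=\mathbb R$ and $h(t)=t^2/2$, whenever (1.1) has a solution:

(i) $T^ns$ converges for every $s\in\mathbb R^m$;

(ii) at every fixed point of $T$, neither $x_k$ nor $\iota_kv_k$ depends on $k$.

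Since $T$ is continuous, the limits in (i) are fixed points. By Theorem 1.1, (1.3) is consistent. The next lemma adapts an argument of [11].

**Lemma 2.4.** *Let $K=2$ and assume (i). Suppose that some function $o(s,x_1,x_2)$, independent of $A$ and $B$, returns a solution at every fixed point of every solvable problem on $\mathbb R$. Then the scheme is consistent.*

*Proof.* At a fixed point, let the calls return $a\in Ay$ and $b\in Bx$. The same state is fixed, with the same calls, for the operators $t\mapsto a+\beta(t-y)$ and $t\mapsto b+\beta'(t-x)$, where $\beta,\beta'>0$. Their sum has a zero, so

$$a+b+\beta(o-y)+\beta'(o-x)=0\quad\text{for all }\beta,\beta'>0.$$

Hence $x=y=o$ and $a+b=0$. □

Every consistent scheme updates a multiplier in essentially the same way.

**Lemma 2.5.** *For a consistent scheme, $M^n$ converges to a projection $M_\infty$, and there is a row $\ell\ne0$ with*

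$$\ell M=\ell,\qquad c_kM_\infty=\iota_k\lambda_k\ell,\qquad \kappa:=\sum_{k\in I_A}\ell g_k=-\sum_{k\in I_B}\ell g_k>0. \tag{2.3}$$

*Proof.* We test the scheme on four problems in $\mathbb R$.

For $A=B=N_{\{0\}}$ we have $T=M$, so $M^n\to M_\infty$. The convergence is geometric, because $M^n-M_\infty=(M-M_\infty)^n$. At the fixed point $M_\infty s$, the values are $v_k=c_kM_\infty s/\lambda_k$. By (ii), $\ell=\iota_kc_kM_\infty/\lambda_k$ does not depend on $k$. Clearly $\ell M=\ell$.

For $A=B=N_{\{1\}}$, a fixed point satisfies $s=Ms+\sum_kg_k$. Thus $\sum_k\ell g_k=0$.

For $A=N_{\{0\}}$ and $B\equiv1$, a fixed point $s^\circ$ has $x_k=0$ and $\iota_kv_k=1$ for all $k$. Thus $Ms^\circ=s^\circ$ and $\ell s^\circ=1$.

Finally, suppose that $\kappa\le0$, and take $A=N_{\{0\}}$ and $B=N_{[0,1]}$. Define $s_0=ts^\circ$ and $s_{n+1}=Ms_n+\sum_{k\in I_B}g_k$. Then $\ell s_n=t-n\kappa\ge t$, while $(I-M_\infty)s_n$ is bounded independently of $n$ and $t$. So $c_ks_n\ge\lambda_kt-O(1)$ for $k\in I_B$. For large $t$, every $B$-call at $s_n$ returns $1$ and every $A$-call returns $0$. Hence $(s_n)$ is an orbit of $T$, and its limit violates (ii). □

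We now describe how non-quadratic geometry enters. Let $h$ be a kernel on Euclidean $\mathbb R^3$, and put $\Phi=\nabla h$. Fix a unit vector $e$ and the plane $F=e^\perp$.

For $u\in F$, the function $t\mapsto\langle e,\Phi(u+te)\rangle$ increases strictly from $-\infty$ to $\infty$. So the line $u+\mathbb Re$ has a unique point $x(u,\sigma)$ at which this function equals $\sigma$, and $x(u,\sigma)$ is jointly continuous. Put

$$h_\sigma(u)=\min_{t\in\mathbb R}\,\{h(u+te)-\sigma t\},\qquad u\in F .$$

The conjugate of $h_\sigma$ is $f\mapsto h^*(f+\sigma e)$. Thus $h_\sigma$ is a kernel on $F$, and $\Psi_\sigma=\nabla h_\sigma$ satisfies

$$\Phi(x(u,\sigma))=\Psi_\sigma(u)+\sigma e. \tag{2.4}$$

The following lemma is a relative of the classical characterizations of ellipsoids by their plane sections (see [16]).

**Lemma 2.6.** *If $h$ is not quadratic, there are $e$, $\sigma_0\in\mathbb R$ and $u_0,u_1\in F$ such that $\Psi_0(u_0)-\Psi_0(u_1)$ and $\Psi_{\sigma_0}(u_0)-\Psi_{\sigma_0}(u_1)$ are linearly independent.*

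*Proof.* Suppose otherwise, and fix $e$ and $\sigma$. The map $\Theta=\Psi_\sigma\circ\Psi_0^{-1}$ satisfies $\Theta f-\Theta f'=\rho(f,f')(f-f')$ for $f\ne f'$. The ratio $\rho(f,f')$ is positive, because $\Psi_0$ and $\Psi_\sigma$ are strictly monotone. Summing over the sides of a nondegenerate triangle shows that its three ratios coincide. Hence the ratio is a constant $\rho(\sigma)$, and integration gives

$$h_\sigma(u)=\rho(\sigma)h_0(u)+\langle a(\sigma),u\rangle+b(\sigma),\qquad \rho(0)=1,\quad a(0)=0.$$

By its definition, $h_\sigma(u)$ is concave in $\sigma$. Dividing by $h_0(u)$ and letting $|u|\to\infty$ shows that $\rho$ is concave. It is also positive on $\mathbb R$, so $\rho\equiv1$.

Now $\langle a(\sigma),u\rangle+b(\sigma)$ is concave in $\sigma$ for every $u$. Replace $u$ by $\pm tu$, divide by $t$ and let $t\to\infty$. This shows that $a$ is affine, so $a(\sigma)=\sigma a(1)$. By (2.4),

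$$\Phi(x(u,\sigma))=\Psi_0(u)+\sigma(a(1)+e).$$

Since $e$ was arbitrary, the bijection $\Phi$ maps lines onto lines and preserves parallelism. It therefore maps parallelograms to parallelograms. So $\Phi-\Phi(0)$ is additive on independent pairs of vectors, and by continuity it is linear. Thus $h$ is quadratic. □

## 3. Main Results

We allow the anchor and the inertial rule used in [7].

**Assumption 3.1.**

- (C1) $\dim E\ge3$, and $h$ is a kernel on $E$ that is not quadratic.
- (C2) $T$ is defined by a consistent scheme.
- (C3) $\alpha\ge0$, $\gamma_n\ge0$ and $0\le\theta_n<1$, with $\gamma_n\to0$ and $\theta_n\to0$.

**Algorithm 3.1.** Choose an anchor $s_0$ and a starting state $s_1$ in $(E^*)^m$.

*Step 1.* Put $\alpha_n=\min\{\alpha,\gamma_n/\|s_n-s_{n-1}\|\}$, with $\alpha_n=\alpha$ if $s_n=s_{n-1}$.

*Step 2.* Compute

$$\hat s_n=s_n+\alpha_n(s_n-s_{n-1}),\qquad s_{n+1}=\theta_ns_0+(1-\theta_n)T\hat s_n .$$

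Write $x_{k,n}$ and $v_{k,n}$ for the points and values returned in computing $T\hat s_n$. The choice $\alpha=\theta_n=0$ gives the plain iteration $s_{n+1}=Ts_n$.

**Theorem 3.1.** *Assume (C1) and (C2). There are a constant $\delta_0>0$ and maximal monotone, strongly monotone operators $A,B$, with a common compact three-dimensional domain, such that (1.1) has a unique solution $p$ and the following holds.*

*For all parameters satisfying (C3) and every anchor $s_0$, there is a nonempty open set of starting states $s_1$ for which*

$$\|x_{k,n}-p\|\ge\delta_0\qquad\text{and}\qquad\|\iota_kv_{k,n}-w\|\ge\delta_0 \tag{3.1}$$

*for all $k$, all multipliers $w$ and all sufficiently large $n$.*

The idea is as follows. For steep operators, Lemma 2.5 makes the multiplier follow a differential equation that does not depend on the scheme. By Lemma 2.6, the third coordinate can switch that equation between two conservative planar flows with different orbits. Such switching is a classical source of instability [17].

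*Proof.* If $h$ were quadratic on every three-dimensional subspace, then $h-h(0)-\langle\cdot,\nabla h(0)\rangle$ would satisfy the parallelogram law, and $h$ would be quadratic. So there is a three-dimensional subspace $X$ on which $h$ is not quadratic. Identify $X$ and $X^*$ with Euclidean $\mathbb R^3$, put $\Phi=\nabla(h|_X)$, and take $e,F,\sigma_0,u_0,u_1$ from Lemma 2.6.

**Step 1: a planar field that points into an annulus.** Let $\Omega$ be a rotation of $F$ through a right angle. For $f\in F$, put

$$D(f)=h_0(u_0+\Omega f)-h_0(u_0)-\langle\Psi_0(u_0),\Omega f\rangle,\qquad V(f,\sigma)=\Psi_\sigma(u_0)-\Psi_\sigma(u_0+\Omega f).$$

Then $\nabla D(f)=\Omega V(f,0)$. Hence

$$\Gamma(f,\sigma):=\langle\nabla D(f),V(f,\sigma)\rangle$$

vanishes for $\sigma=0$. At $f_0=\Omega^{-1}(u_1-u_0)$, Lemma 2.6 gives $\Gamma(f_0,\sigma_0)\ne0$. This number changes sign when $\Omega$ is replaced by $-\Omega$, so we may assume that $\Gamma(f_0,\sigma_0)=2\Gamma_0>0$.

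Let $\omega$ be the polar angle on $F\setminus\{0\}$, oriented so that $\nabla\omega=-\Omega f/|f|^2$. Strict monotonicity of $\Psi_\sigma$ gives $\langle\nabla\omega,V(f,\sigma)\rangle>0$.

Along each ray, $D$ increases strictly from $0$ to $\infty$. So $(D,\omega)$ are continuous coordinates on $F\setminus\{0\}$. Put $D_0=D(f_0)$. Choose $\beta\in(0,D_0)$ and a short closed arc $I$ around $\omega(f_0)$ such that, on the annulus $\mathcal R=\{|D-D_0|\le\beta\}$,

$$\Gamma(f,\sigma_0)\ge\Gamma_0\quad\text{whenever }\omega(f)\in I.$$

By compactness, there are constants $m_1,m_2,m_3$ with

$$0<m_1\le\langle\nabla\omega,V(f,\sigma)\rangle\le m_2,\qquad|\Gamma(f,\sigma)|\le m_3\qquad(f\in\mathcal R,\ |\sigma|\le|\sigma_0|).$$

Extend $I$ by a length $l$ at both ends to get an open arc $I'$. For small $l$ there is a smooth function $\psi$ on the circle such that

$$|\psi|<\beta,\qquad \psi'>-\frac{\Gamma_0}{m_2}\ \text{ on } I,\qquad \psi'>\frac{m_3}{m_1}\ \text{ on } I'\setminus I,\qquad \psi'>0\ \text{ off } I'.$$

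Indeed, take a smooth $\chi>0$ that exceeds $m_3/m_1$ on $I'\setminus I$ and has $\int\chi=O(l)$. Take also a fixed smooth bump $\chi_I$ of integral one supported in $I$. Then let $\psi$ be a primitive of $\chi-(\int\chi)\chi_I$ that vanishes at some point.

Choose $r$ with $\{D\le D_0+\beta\}\subset\{|f|<r\}$. By Urysohn's lemma there is a continuous function $\sigma(f)$ on $F$, with $|\sigma(f)|\le|\sigma_0|$, such that

- $\sigma(f)=\sigma_0$ if $f\in\mathcal R$ and $\omega(f)\in I$;
- $\sigma(f)=0$ if $f\in\mathcal R$ and $\omega(f)\notin I'$, and also if $|f|\ge r$.

Put $H=D-D_0+\psi\circ\omega$. This function is $C^1$ on $F\setminus\{0\}$, negative near the origin and positive for $|f|\ge r$. Its zeros lie in $\mathcal R$. Checking the three angular ranges separately gives

$$\langle\nabla H,V(f,\sigma(f))\rangle=\Gamma(f,\sigma(f))+\psi'(\omega)\,\langle\nabla\omega,V(f,\sigma(f))\rangle>0\quad\text{on }\mathcal R. \tag{3.2}$$

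For $\Lambda>0$, define

$$U(f)=u_0+\Omega f+\Lambda\,(1-r/|f|)_+\,f,\qquad x_f=x(U(f),\sigma(f)),\qquad y_f=x(u_0,\sigma(f)).$$

The last term of $U$ is $\Lambda$ times the difference between $f$ and its projection onto the disc of radius $r$. Hence $U$ is monotone and Lipschitz. By (2.4), the vector $\Phi y_f-\Phi x_f$ lies in $F$, and it equals $V(f,\sigma(f))$ when $|f|\le r$.

For $|f|=2r$, convexity of $h_0$ gives

$$\langle f,\Phi y_f-\Phi x_f\rangle\le\langle f,\Psi_0(u_0)\rangle-\frac2\Lambda\Big[h_0\big(u_0+\Omega f+\tfrac\Lambda2f\big)-h_0(u_0+\Omega f)\Big]. \tag{3.3}$$

Since $h_0$ is supercoercive, we can fix $\Lambda$ so that the right-hand side is negative on this whole circle. The set

$$\mathcal A=\{f\in F:\ 0<|f|\le2r,\ H(f)\ge0\}$$

is compact and has nonempty interior in $F$.

**Step 2: a trapping region for strongly monotone maps.** Write $x_f=U(f)+a(f)e$ and $y_f=u_0+b(f)e$, and put

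$$G_0(f,t)=\Phi(y_f-te)-\Phi(x_f+te).$$

The function $t\mapsto\langle e,G_0(f,t)\rangle$ is strictly decreasing and vanishes at $0$. Together with (3.2) and (3.3), this gives $\tau>0$ such that, for $f\in\mathcal A$ and $|t|\le\tau$,

$$\begin{aligned}
\langle\nabla H(f),G_0(f,t)\rangle&>0&&\text{if }H(f)=0,\\
\langle f,G_0(f,t)\rangle&<0&&\text{if }|f|=2r,\\
t\,\langle e,G_0(f,t)\rangle&<0&&\text{if }|t|=\tau.
\end{aligned} \tag{3.4}$$

Approximate $a$ and $b$ uniformly on $\mathcal A$ by Lipschitz functions $\tilde a,\tilde b:F\to\mathbb R$. Since $0\notin\mathcal A$, we can require $\tilde a(0)=\tilde b(0)=0$. The inequalities (3.4) are strict on compact sets. So, for close approximations and small $\nu>0$, they also hold for

$$G_1(f,t)=\Phi\big(u_0-\nu f+(\tilde b(f)-t)e\big)-\Phi\big(U(f)+\nu f+(\tilde a(f)+t)e\big).$$

Fix these choices. For $W=f+ze\in\mathbb R^3$ and $L>0$, define

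$$P(W)=U(f)+\nu f+(\tilde a(f)+Lz)e,\qquad Q(W)=u_0-\nu f+(\tilde b(f)-Lz)e .$$

Let $L_0$ be a Lipschitz constant for $\tilde a$ and $\tilde b$. For two points with difference $\Delta W$, both $\langle\Delta P,\Delta W\rangle$ and $-\langle\Delta Q,\Delta W\rangle$ are at least

$$\nu|\Delta f|^2-L_0|\Delta f|\,|\Delta z|+L|\Delta z|^2.$$

Fix $L>L_0^2/\nu$. Then $P$ and $-Q$ are Lipschitz and strongly monotone, hence bijective. Also $P(0)=Q(0)=u_0=:p$. Put

$$G(W)=\Phi(Q(W))-\Phi(P(W))=G_1(f,Lz),\qquad\mathcal K=\{f+ze:\ f\in\mathcal A,\ |Lz|\le\tau\}.$$

The compact set $\mathcal K$ has nonempty interior and does not contain $0$. We claim that, for some $\delta>0$,

$$W\in\mathcal K,\quad 0\le t\le\delta,\quad |\xi|\le\delta\qquad\Longrightarrow\qquad W+t\,(G(W)+\xi)\in\mathcal K. \tag{3.5}$$

Within $\{f\ne0\}$, the set $\mathcal K$ is defined by the nonnegativity of the four $C^1$ functions $H(f)$, $4r^2-|f|^2$ and $\tau\pm Lz$. By (3.4) for $G_1$, each has a positive derivative along $G$ at its zeros in $\mathcal K$. For small $\delta$, it therefore increases along any step in (3.5) that starts near those zeros. On the rest of $\mathcal K$ it has a positive lower bound, so it remains positive after a short step. This proves (3.5).

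**Step 3: the operators.** Let $Z\subset X$ be a closed Euclidean ball whose interior contains $p$, $P(\mathcal K)$ and $Q(\mathcal K)$. For $\varepsilon>0$, to be fixed in Step 4, define on $X$

$$B_0=\varepsilon^{-1}P^{-1}+N_Z,\qquad A_0=-\varepsilon^{-1}Q^{-1}+N_Z .$$

Both are maximal monotone and strongly monotone, and $A_0p=B_0p=\{0\}$. For $x\in Z$, put

$$Ax=\{\xi\in E^*:\xi|_X\in A_0x\},\qquad Bx=\{\xi\in E^*:\xi|_X\in B_0x\},$$

and let both sets be empty for $x\notin Z$.

These operators are strongly monotone. To see that they are maximal, let $(x,\xi)$ be monotonically related to the graph of $A$. Varying the values of $A$ along $X^\perp$ forces $x\in X$, and maximality of $A_0$ then gives $\xi\in Ax$. The same argument applies to $B$. The only solution of (1.1) is $p$, and the set of multipliers is $X^\perp$.

The inclusion $\zeta\in\nabla h(x)+\lambda Ax$ holds exactly when $x\in X$ and $\zeta|_X\in\Phi x+\lambda A_0x$, and likewise for $B$. Thus restriction to $X$ turns (2.1)–(2.2) into the same scheme for $\Phi$, $A_0$ and $B_0$. Every $x_k$ lies in $Z$, and $T$ is continuous.

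**Step 4: the scheme follows $G$.** In Algorithm 3.1 we have

$$\hat s_{n+1}=(1-\theta_n)T\hat s_n+\xi_n,\qquad\|\xi_n\|\le\theta_n\|s_0\|+\gamma_{n+1}. \tag{3.6}$$

Put $W_n=\varepsilon\,\ell\hat s_n|_X$ and $q_n=(I-M_\infty)\hat s_n|_X$. Then

$$W_{n+1}=(1-\theta_n)\Big[W_n+\varepsilon\sum_k(\ell g_k)\Phi x_{k,n}\Big]+\varepsilon\,\ell\xi_n|_X, \tag{3.7}$$

$$q_{n+1}=(1-\theta_n)\Big[(M-M_\infty)q_n+(I-M_\infty)\sum_kg_k\Phi x_{k,n}\Big]+(I-M_\infty)\xi_n|_X .$$

The matrix $M-M_\infty$ has spectral radius less than one. So it is a contraction, with some ratio $\rho<1$, for a suitable norm $|\cdot|_*$ on $(\mathbb R^3)^m$. Since $\Phi$ is bounded on $Z$,

$$|q_{n+1}|_*\le\rho|q_n|_*+b_1+b_2\|\xi_n\|, \tag{3.8}$$

where $b_1$ and $b_2$ do not depend on $\varepsilon$. Put $R=(b_1+1)/(1-\rho)$, and suppose that

$$W_n\in\mathcal K,\qquad|q_n|_*\le R. \tag{3.9}$$

By (2.3), $c_k\hat s_n|_X=\iota_k\lambda_kW_n/\varepsilon+c_kq_n$. Hence (2.1) gives

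$$\varepsilon\iota_kv_{k,n}|_X=W_n+O(\varepsilon), \tag{3.10}$$

uniformly under (3.9). The inverses of $P^{-1}+N_Z$ and $-Q^{-1}+N_Z$ are Lipschitz and independent of $\varepsilon$. They send $W_n$ to $P(W_n)$ and $-W_n$ to $Q(W_n)$, respectively. Therefore

$$x_{k,n}=P(W_n)+O(\varepsilon)\quad(k\in I_B),\qquad x_{k,n}=Q(W_n)+O(\varepsilon)\quad(k\in I_A). \tag{3.11}$$

Now $0\notin\mathcal K$, and so $p\notin P(\mathcal K)\cup Q(\mathcal K)$. For small $\varepsilon$, (3.10) and (3.11) therefore show that (3.9) implies (3.1) for some $\delta_0>0$. By (2.3), (3.11) and the uniform continuity of $\Phi$ on $Z$, we can fix $\varepsilon$ so small that also $\varepsilon\kappa\le\delta$ and, under (3.9),

$$\Big|\sum_k(\ell g_k)\Phi x_{k,n}-\kappa G(W_n)\Big|\le\frac{\kappa\delta}2 .$$

There is then $\eta>0$ with the following property. If (3.9) holds, $\theta_n\le\eta$ and $\|\xi_n\|\le\eta$, then (3.7) takes the form

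$$W_{n+1}=W_n+\varepsilon\kappa\,(G(W_n)+\xi)\quad\text{with }|\xi|\le\delta,$$

and (3.8) gives $|q_{n+1}|_*\le R$. By (3.5), condition (3.9) holds for $n+1$ as well.

**Step 5: reaching the trapping region.** Fix the parameters and the anchor. Take $s^\circ\in\mathbb R^m$ with $Ms^\circ=s^\circ$ and $\ell s^\circ=1$. Let $j:X^*\to E^*$ be a linear right inverse of the restriction map. For $W\in\mathbb R^3$, start from $s_1=\varepsilon^{-1}s^\circ j(W)$.

Then $q_1$ and $W_1-W$ are bounded uniformly in $W$. By (3.6) and (3.8), there is $n_0$, independent of $W$, such that

$$\theta_n\le\eta,\qquad \theta_n\|s_0\|+\gamma_{n+1}\le\eta,\qquad |q_n|_*<R\qquad(n\ge n_0).$$

The inertial term is a continuous function of $s_n-s_{n-1}$. Hence $\hat s_{n_0}$ depends continuously on $s_1$. By (3.7), the map $W\mapsto W_{n_0}$ differs from $\prod_{n<n_0}(1-\theta_n)\,W$ by a bounded continuous map. It is therefore onto, by Brouwer's fixed point theorem.

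So the open set of all $s_1\in(E^*)^m$ with $W_{n_0}\in\operatorname{int}\mathcal K$ and $|q_{n_0}|_*<R$ is nonempty. For these starting states, Step 4 gives (3.9), and hence (3.1), for all $n\ge n_0$. □

**Corollary 3.2.** *Let $\dim E\ge3$ and let $h$ be a kernel on $E$. The following are equivalent.*

(a) *$h$ is quadratic.*

(b) *For every solvable problem (1.1) and every starting state, the sequence $x_n$ in (1.3) converges weakly to a solution.*

(c) *There is a consistent scheme such that, for every solvable problem and every starting state, one of the sequences $(x_{k,n})_n$ of the plain iteration has a solution as a weak cluster point.*

*If these conditions hold, $E$ is isomorphic to a Hilbert space.*

*Proof.* Assume (a), and write $\nabla h(x)=Sx+\xi_0$ with $S$ linear. By continuity and supercoercivity, $\langle x,Sy\rangle$ is an inner product that defines an equivalent norm. The substitution $z_n=S^{-1}(s_n-\xi_0)$ turns (1.3) into the iteration of Theorem 1.1 for $S^{-1}A$ and $S^{-1}B$. This proves (b) and the last assertion.

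Since (1.3) is consistent, (b) implies (c). Finally, the points $x_{k,n}$ in Theorem 3.1 lie in a compact set, so (3.1) excludes $p$ as a weak cluster point. Thus (c) implies (a). □

In particular, for $1<p<\infty$ and $p\ne2$, every consistent scheme built on $J$ fails in $\ell_p^3$. In infinite-dimensional $L_p$, it fails for every kernel.

**Remark 3.3.** Theorem 3.1 covers the dual-linear forms of relaxed and inertial Douglas–Rachford splitting [18], with constant parameters in their Hilbert space convergence range. It also covers those of the methods of Ryu [11], Malitsky and Tam [12], and Davis and Yin [19]: set the additional operators equal to zero and apply Lemma 2.4.

The proof uses consistency only through the conclusions of Lemma 2.5. So it applies to the Peaceman–Rachford method as well, for which $M=1$, $\ell=1/\lambda$ and $\kappa=2/\lambda$.

Some restriction on the dimension is necessary. On $\mathbb R$, the change of variable $h'$ preserves maximal monotonicity, so consistent schemes converge for every kernel.

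## 4. Applications

### 4.1. Metric resolvents

A Hilbert space scheme can also be transferred by keeping the linear combinations in $E$ and using metric resolvents:

$$z_k=c_ks+\sum_{j<k}d_{kj}x_j,\qquad J(z_k-x_k)\in\lambda_kC_kx_k,\qquad s^+=Ms+\sum_kg_kx_k . \tag{4.1}$$

**Corollary 4.1.** *Let $E$ be a uniformly convex, uniformly smooth, non-Hilbert space with $\dim E\ge3$. For every consistent scheme there are a solvable problem (1.1) and a nonempty open set of starting states for which all the points $x_k$ in (4.1) eventually stay at least a fixed positive distance from the solution set.*

*Proof.* We use the Attouch–Théra dual problem [20]. On $E^*$, put $\tilde B=B^{-1}$ and $\tilde A=-A^{-1}(-\,\cdot)$. Let $w_k=\iota_kJ(z_k-x_k)/\lambda_k$. Then

$$x_k=z_k-\iota_k\lambda_kJ^{-1}w_k,\qquad w_k=(J^{-1}+\lambda_k^{-1}\tilde C_k)^{-1}(\iota_kz_k/\lambda_k).$$

Eliminating the $x_k$ turns (4.1) into a scheme on $E^*$ with kernel $\frac12\|\cdot\|^2$. Its calls return the points $w_k$ and the values $\iota_kx_k$.

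The correspondence $(A,B)\mapsto(\tilde A,\tilde B)$ is a bijection that exchanges solutions and multipliers. On the real line it leaves the state map unchanged, so the new scheme is consistent. Now apply the second inequality of (3.1) on $E^*$. □

### 4.2. Vanishing step sizes

The restriction to constant coefficients cannot simply be removed. The next theorem combines Passty's ergodic argument [21] with a Halpern anchor. Its iteration is linear in $E^*$.

**Theorem 4.2.** *Let $E$ be 2-uniformly convex and uniformly smooth. Suppose that $A$, $B$ and $A+B$ are maximal monotone and that $S=(A+B)^{-1}0\ne\emptyset$. For $x_0,x_1\in E$ and $\lambda_n=n^{-2/3}$, put*

$$v_n=(J+\lambda_nB)^{-1}Jx_n,\qquad y_n=(J+\lambda_nA)^{-1}Jv_n,\qquad Jx_{n+1}=\frac{Jx_0+nJy_n}{n+1}.$$

*Then $x_n$ converges strongly to $p=\Pi_Sx_0$.*

*Proof.* Let $a\in Aq$ and $b\in Bq$. Monotonicity and Lemma 2.1(a),(b) give

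$$\begin{aligned}
\phi(q,y_n)&\le\phi(q,x_n)-\phi(y_n,v_n)-2\lambda_n\langle v_n-q,b\rangle-2\lambda_n\langle y_n-q,a\rangle\\
&\le\phi(q,x_n)-2\lambda_n\langle y_n-q,a+b\rangle+\lambda_n^2\|b\|^2/\mu .
\end{aligned} \tag{4.2}$$

By Lemma 2.1(c), $(n+1)\phi(q,x_{n+1})\le\phi(q,x_0)+n\phi(q,y_n)$. Take $q=p$ and $a+b=0$. Since $\sum\lambda_n^2<\infty$, the sequences $(x_n)$ and $(y_n)$ are bounded.

For general $(q,a,b)$, the same two inequalities give

$$2\langle y_n-q,a+b\rangle\le n^{2/3}\big(\phi(q,x_n)-\phi(q,x_{n+1})\big)+O(n^{-1/3}).$$

By summation by parts, the sum of the right-hand sides over $n\le N$ is $O(N^{2/3})$. So every weak cluster point $\bar y$ of $\bar y_N=N^{-1}\sum_{n\le N}y_n$ satisfies $\langle q-\bar y,a+b\rangle\ge0$. By maximality of $A+B$, we have $\bar y\in S$. Lemma 2.1(d) now yields

$$\limsup_{N\to\infty}\,\langle\bar y_N-p,Jx_0-Jp\rangle\le0. \tag{4.3}$$

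Apply the gradient inequality of Lemma 2.1(c) between $Jx_{n+1}$ and $(Jp+nJy_n)/(n+1)$, and then use convexity and (4.2) with $q=p$. This gives

$$(n+1)\phi(p,x_{n+1})\le n\phi(p,x_n)+O(n^{-1/3})+2\langle x_{n+1}-p,Jx_0-Jp\rangle .$$

Since $J^{-1}$ is Lipschitz, $\|x_{n+1}-y_n\|\to0$. Sum over $n\le N$, divide by $N+1$ and use (4.3). We obtain $\phi(p,x_{N+1})\to0$, and so $x_n\to p$. □

### 4.3. An explicit example

For (1.3) itself, two lines in a plane can already cause divergence. Let $E=\ell_{9/8}^2$, which is 2-uniformly convex and uniformly smooth, and let $\nabla h=J$. Put $t=2/3$, and let $e_1,e_2$ be the unit vectors in the directions $(1,t^8)$ and $(-t^8,1)$. Then

$$\langle e_2,Je_1\rangle=-\langle e_1,Je_2\rangle=\frac{t-t^8}{1+t^9}=\frac{12354}{20195}>\frac35 .$$

Hence $c=\langle e_2,Je_1\rangle\langle e_1,Je_2\rangle<-\frac13$.

Take $B=N_{\mathbb Re_1}$ and $A=N_{\mathbb Re_2}$, so that the only solution is $0$. In terms of the linear projections $P_is=\langle e_i,s\rangle Je_i$, iteration (1.3) becomes

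$$Jx_n=P_1s_n,\qquad s_{n+1}=\tfrac12\big(I+(2P_2-I)(2P_1-I)\big)s_n .$$

This matrix has trace $2c$ and determinant $c$. Its characteristic polynomial takes the value $1+3c<0$ at $-1$, so it has an eigenvalue below $-1$, approximately $-1.091$. A corresponding eigenvector is not in $\ker P_1$, because there the matrix acts as the projection $I-P_2$. Starting from this eigenvector, $\|x_n\|$ grows geometrically.

## 5. Conclusion

In dimension at least three, no consistent constant-coefficient scheme that is linear in the dual space solves all sums of two maximal monotone operators, unless its kernel is quadratic. The anchor and the inertial rule of [7] do not change this. A method for the general problem has to leave this class, for example through vanishing steps as in Theorem 4.2 or nonlinear primal–dual updates as in [9].

The operators in Theorem 3.1 contain a rotation and are not subdifferentials. We leave open the corresponding classification for convex minimization. Also open are the cases of dimension two, of kernels with restricted domain, and of schemes with repeated calls that do not agree at their fixed points.
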